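# THE OPTIMAL RATE AND THE EXACT CONSTANT FOR THRESHOLD-BASED CLASSIFICATION RULES CONSTRUCTED FROM A MIXTURE WITH ARBITRARY CONCENTRATIONS

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** We estimate the best classification threshold from a sample from a mixture with varying concentrations. For two twice differentiable components and nondegenerate concentrations, Ivan'ko and Maĭboroda obtained the rate $N^{-2/5}$ for the empirical Bayes estimator. We find the minimax rate for any number of components, each with its own smoothness, and with no condition on the concentrations. If the smoothness indices exceed one and the least eigenvalue of the Gram matrix of the concentrations tends to infinity, we also find the exact minimax constant for one-sided deviations, together with an estimator attaining it. The empirical Bayes estimator misses this constant, and it can lose a power of $N$ when the concentrations vary weakly.

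*2020 Mathematics Subject Classification.* Primary 62H30; Secondary 62G20, 62C20.

*Key words and phrases.* Bayes threshold, mixtures with varying concentrations, minimax rate, exact constant, unequal smoothness, adaptation.

## 1. Introduction

Suppose that an object has to be assigned to one of two classes on the basis of a real characteristic $\xi$, by a rule

$$g_t(\xi)=\begin{cases}1&\text{if }\xi\le t,\\2&\text{if }\xi>t.\end{cases}\tag{1}$$

The threshold $t^B$ with the least probability of error is unknown. We estimate it from $N$ unlabeled observations, knowing for each of them the probabilities (concentrations) of its possible origins. For example, a medical marker may be recorded in several districts where only the prevalence of a disease is known.

Ivan'ko and Maĭboroda [11] studied this problem for two components. They assumed that the first three empirical moments of the concentrations converge and that their empirical variance $\Delta_N$ has a positive limit. They obtained limit laws with the rate $N^{-1/3}$ for the minimal empirical risk estimator and $N^{-2/5}$ for the empirical Bayes estimator; see also [10]. These results do not say what the best estimator can achieve. They also exclude the case where the prevalences are close to each other, so that $\Delta_N\to0$.

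More is known for labeled samples. Merkl and Mohammadi [13] proved cube root lower bounds for continuously differentiable densities. Hall and Kang [8] found optimal bandwidths for kernel classifiers, and Feng, Ning, and Zhao [7] studied minimax rates for thresholds under one Hölder index. For mixtures with varying concentrations, Autin and Pouet [1] considered minimax tests when the normalized Gram matrix is bounded below. Fan, Ke, and Shi [5] found the integrated minimax rate for components of a common smoothness, allowing unknown concentrations.

We determine the minimax rate for the threshold for every array of concentrations. It is not obtained by substituting an effective sample size into the usual rate. For two components of smoothness $\beta_1\le\beta_2$, with the first component not rare, the rate is

$$N^{-\beta_1/(2\beta_1+1)}+(N\Delta_N)^{-\beta_2/(2\beta_2+1)}.\tag{2}$$

Thus weak variation of the concentrations affects only the term of the smoother component. To attain this rate, we let the weights of the observations change with the scale of smoothing. We then find the exact constant, which improves on the empirical Bayes estimator even under the assumptions of [11]. Finally, we show that not knowing which component is smoother can cost a power of $N$.

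Several ideas are borrowed. Moduli of continuity and minimax linear estimators, including ridge weights, are used as in Donoho and Liu [4] and Donoho [3]; Lemma 4.4 is the duality argument of [3]. The criterion of one-sided deviations is Huber's [9]. Theorem 3.5 uses the between-class comparison of Cai and Low [2] and a selection rule of Lepskii's type [12]. Fan and Zhang [6] observed that regression coefficients of unequal smoothness call for different bandwidths. Estimated variance-optimal weights for mixtures appear, for example, in [15].

## 2. The setting of the problem

There are $M\ge2$ components with unknown densities $h=(h_1,\dots,h_M)^\top$ and distribution functions $H=(H_1,\dots,H_M)^\top$. The object to be classified comes from component $i$ with a known probability $p_i$. Each component belongs to one of the two classes, whose total probabilities $P_1$ and $P_2$ are positive. Put $c_i=-p_i$ for the components of the first class and $c_i=p_i$ for the others. The probability of error of rule (1) and its derivative are

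$$L(t)=P_1+c^\top H(t),\qquad u(t)=c^\top h(t).$$

The learning sample consists of independent variables $\xi_1,\dots,\xi_N$, where $\xi_j$ has density $w_j^\top h$. The probability vectors $w_j\in\mathbb R^M$ are known and may depend on $N$. The model of [11] is the case $M=2$. Put

$$G=\sum_{j=1}^Nw_jw_j^\top,$$

and let $\lambda=\lambda_N\ge0$ be the least eigenvalue of $G$. Inequalities between matrices are understood in the sense of quadratic forms.

For $s\ge1$, $m=\lceil s\rceil-1$, and an interval $U$, let

$$[\varphi]_{s,U}=\sup_{x\ne y\in U}\frac{|\varphi^{(m)}(x)-\varphi^{(m)}(y)|}{|x-y|^{s-m}}.$$

Fix positive numbers $\ell,b,B,\gamma,\Lambda_1,\dots,\Lambda_M$. Given $\beta\in[1,\infty)^M$, we write $h\in\mathcal H(\beta)$ if there is a point $t^B$ such that, with $U=[t^B-\ell,t^B+\ell]$,

**(A1)** $b\le h_i\le B$ on $U$ and $[h_i]_{\beta_i,U}\le\Lambda_i$ for all $i$;

**(A2)** $u(t^B)=0$ and $(t-t^B)u(t)\ge\gamma(t-t^B)^2$ on $U$;

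**(A3)** $L(t)-L(t^B)\ge\gamma\ell^2/2$ outside $U$.

Below, $C$ and the constants implicit in $\asymp$ may depend on the fixed parameters, but never on $N$, the concentrations, or $h\in\mathcal H(\beta)$. By interpolation, (A1) gives $[h_i]_{s,U}\le C$ for $1\le s\le\beta_i$. Hence

$$\frac\gamma2\min(|t-t^B|,\ell)^2\le L(t)-L(t^B)\le C\min(|t-t^B|,1)^2.\tag{3}$$

We put $\beta_*=\min_i\beta_i$. If $\beta_*>1$, we also put $f=u'(t^B)$ and $\nu=\min(\beta_*,2)-1$.

*Remark 2.1.* Densities satisfying the assumptions of Theorem 3.3 or Theorem 3.4 of [11] belong to a class $\mathcal H(1,1)$ or $\mathcal H(2,2)$, respectively. Their positivity at $t^B$ is automatic: otherwise both densities and both derivatives would vanish there, giving $u'(t^B)=0$.

The rate of convergence will be the number $\rho=\rho_N(\beta)$ defined by

$$A(\kappa)=\operatorname{diag}(\kappa^{-2\beta_i})+\kappa G,\qquad\omega(\kappa)=\big(c^\top A(\kappa)^{-1}c\big)^{1/2},\qquad\rho_N(\beta)=\max_{0<\kappa\le1}\omega(\kappa).\tag{4}$$

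The least eigenvalue of $A(\kappa)$ is at least $\kappa^{-2\beta_*}+\kappa\lambda\ge\max(1,\lambda^{2/3})$. Therefore the maximum exists, and

$$\omega(\kappa)\le\kappa^{\beta_*},\qquad\rho\le\min(1,\lambda^{-1/3}).\tag{5}$$

To construct the estimator, take a continuously differentiable kernel $K$ supported in $[-\ell/2,\ell/2]$, with $\int K=1$ and $\int x^mK(x)\,dx=0$ for integers $1\le m<\max_i\beta_i$. Let $\kappa_k=2^{-k}$, $\psi_0=K$, and

$$\psi_k(x)=\kappa_k^{-1}K(x/\kappa_k)-\kappa_{k-1}^{-1}K(x/\kappa_{k-1}),\qquad k\ge1.$$

We estimate $u$ by

$$\hat u(t)=\sum_{k=0}^\infty\sum_{j=1}^Na_{jk}\psi_k(t-\xi_j),\qquad a_{jk}=\kappa_kw_j^\top A(\kappa_k)^{-1}c.\tag{6}$$

The series converges uniformly by (5) and (12) below, so $\hat u$ is continuous. Let $\check t$ minimize the step function $L_N(t)=\sum_ja_{j0}\mathbb 1\{\xi_j\le t\}$, and put

$$\hat t_N=\operatorname*{argmin}_{|t-\check t|\le\ell/4}|\hat u(t)|.\tag{7}$$

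Any measurable choice of the minimizers is allowed. Among the parameters of the class, this estimator uses only $\beta$ and $\ell$.

## 3. Main results

**Theorem 3.1.** *For every $q\ge1$, all $N$, and all concentrations,*

$$\sup_{h\in\mathcal H(\beta)}\mathsf E_h\min(|\hat t_N-t^B|,1)^q\le C\rho_N(\beta)^q,\qquad\sup_{h\in\mathcal H(\beta)}\mathsf E_h\big(L(\hat t_N)-L(t^B)\big)\le C\rho_N(\beta)^2.$$

Lower bounds require that the class is not too small. For them we assume the following.

**(R)** There is a vector of densities $h^0$ that is affine on $[-2\ell,2\ell]$ and satisfies $b<h_i^0<B$ there. The function $u^0=c^\top h^0$ satisfies $tu^0(t)\ge0$ on $\mathbb R$ and $f^0=(u^0)'(0)>\gamma$. Whenever smoothness $1$ is considered for component $i$, also $|(h_i^0)'(0)|<\Lambda_i$.

For example, take the density $(1-|x+P_1|)_+$ for the components of the first class and $(1-|x-P_2|)_+$ for the others. Then $u^0(t)=t$ on $[-P_1,P_2]$. So (R) holds if $2\ell+b<\min(P_1,P_2)$, $\gamma<1<B$, and $\Lambda_i>1$ for the components of smoothness $1$.

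Denote by $\beta\wedge\beta'$ the coordinatewise minimum.

**Theorem 3.2.** *Let $\beta,\beta'\in[1,\infty)^M$ and let* (R) *hold. There is $\varepsilon_0>0$ such that, for all $N$, all concentrations, and every possibly randomized estimator $T$, some $h\in\mathcal H(\beta)\cup\mathcal H(\beta')$ satisfies*

$$\mathsf P_h\big\{|T-t^B|\ge\varepsilon_0\rho_N(\beta\wedge\beta')\big\}\ge\frac14.$$

Taking $\beta'=\beta$ and using (3), we see that $\rho_N(\beta)$ is the minimax rate for the threshold and $\rho_N(\beta)^2$ is the minimax rate for the excess probability of error.

**Corollary 3.1.** *Let $M=2$ and $\beta_1\le\beta_2$. Put*

$$e_i=\frac{\beta_i}{2\beta_i+1},\qquad s_N=\frac1N\sum_jw_{j1}^2,\qquad\Delta_N=s_N-\Big(\frac1N\sum_jw_{j1}\Big)^2.$$

*Then $\lambda\asymp N\Delta_N$, and $\rho_N(\beta)\to0$ if and only if $N\Delta_N\to\infty$. If $N\Delta_N\ge1$, then*

$$\rho_N(\beta)\asymp(Ns_N)^{-e_1}+\min\Big\{(N\Delta_N)^{-e_1},\ s_N^{e_2-1/2}(N\Delta_N)^{-e_2}\Big\}.\tag{8}$$

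*This reduces to* (2) *when $s_N$ is bounded away from zero.*

The Gaussian approximation of [11, Theorem 3.4] has the following counterpart. It needs no convergence of the moments of the concentrations.

**Theorem 3.3.** *Let $\beta_*>1$, $\lambda_N\to\infty$, and $h\in\mathcal H(\beta)$. The sequences*

$$\mu_N=-\frac{\mathsf E\hat u(t^B)}{f\rho},\qquad\sigma_N^2=\frac{\operatorname{Var}\hat u(t^B)}{f^2\rho^2}$$

*are bounded. For every bounded continuous function $F$,*

$$\mathsf EF\big((\hat t_N-t^B)/\rho\big)-\mathsf EF(\mu_N+\sigma_N\varsigma)\to0,$$

*where $\varsigma$ is standard normal.*

We turn to the exact constant. Fix $0<\alpha<1/2$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. For a positive definite matrix $I$, let

$$\Omega(I)=\sup\Big\{c^\top\delta(0):\ \delta\colon\mathbb R\to\mathbb R^M,\ [\delta_i]_{\beta_i,\mathbb R}\le\Lambda_i\text{ for all }i,\ \int\delta^\top I\delta\le z^2\Big\}.\tag{9}$$

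Define

$$I_N(h)=\sum_{j=1}^N\frac{w_jw_j^\top}{w_j^\top h(t^B)},\qquad\varepsilon_N(h)=\frac{\Omega(I_N(h))}f,\tag{10}$$

$$R_N(T,\theta)=\sup_{h\in\mathcal H(\beta)}\max_\pm\mathsf P_h\big\{\pm(T-t^B)>\theta\varepsilon_N(h)\big\}.$$

**Theorem 3.4.** *Let $\beta_*>1$ and $\lambda_N\to\infty$. Then $\varepsilon_N(h)\asymp\rho_N(\beta)$ for large $N$, and the following statements hold.*

(i) *There are estimators $t_N^*$ such that $\limsup_NR_N(t_N^*,\theta)\le\alpha$ for every $\theta>1$.*

(ii) *If* (R) *holds, then $\liminf_N\inf_TR_N(T,\theta)\ge\Phi(-\theta z)>\alpha$ for every $0<\theta<1$.*

Thus $\varepsilon_N(h)$ is asymptotically the best accuracy that can be guaranteed on each side with probability $1-\alpha$.

Consider the setting of [11], where $M=2$, $\beta=(2,2)$, and $\Delta_N$ has a positive limit. A change of scale in (9) gives $\varepsilon_N(h)=N^{-2/5}\Omega(I_N(h)/N)/f$. The empirical Bayes estimator uses the weights $c^\top G^{-1}w_j$, a bandwidth $\kappa$, and a kernel $K_0$ that is a probability density. Put $D^2=\int x^2K_0(x)\,dx$, $d^2=\int K_0^2$, and

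$$r_N^2=N\sum_j(c^\top G^{-1}w_j)^2\,w_j^\top h(t^B).$$

Its Gaussian approximation has bias $-\kappa^2D^2u''(t^B)/(2f)$ and standard deviation $dr_N/(f\sqrt{N\kappa})$. Since $|u''(t^B)|$ may equal $\Lambda=p_1\Lambda_1+p_2\Lambda_2$, the accuracy guaranteed by this approximation at level $\alpha$ is

$$Q_N=\frac1f\Big(\frac{\Lambda\kappa^2D^2}2+\frac{zdr_N}{\sqrt{N\kappa}}\Big).$$

**Corollary 3.2.** *There is an absolute constant $\theta_0<1$ such that, in this setting, for every $K_0$ and $\kappa$,*

$$\varepsilon_N(h)\le\theta_0\,(r_N^*/r_N)^{4/5}\,Q_N,\qquad\text{where }r_N^*=\big(Nc^\top I_N(h)^{-1}c\big)^{1/2}\le r_N.$$

The last theorem describes the rates that can be attained when $\beta$ is unknown.

**Theorem 3.5.** *Let $\mathcal B\subset[1,\infty)^M$ be finite, let* (R) *hold, and let $0<\tau_N(\beta)\to0$ for $\beta\in\mathcal B$. If one sequence of estimators has error $O_P(\tau_N(\beta))$ uniformly on $\mathcal H(\beta)$ for each $\beta\in\mathcal B$, then*

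$$\rho_N(\beta\wedge\beta')=O\big(\max(\tau_N(\beta),\tau_N(\beta'))\big)\quad\text{for all }\beta,\beta'\in\mathcal B.\tag{11}$$

*Conversely, if* (11) *holds and $x_N\to\infty$ arbitrarily slowly, then one sequence of estimators has error $O_P(x_N\tau_N(\beta))$ uniformly on each of these classes.*

*Remark 3.1.* Let $M=2$, $p_1=p_2$, and $\Lambda_1=\Lambda_2$, and let (R) hold. Take $N$ even and $w_{j1}=(1+(-1)^jN^{-1/20})/2$. By (2), the minimax rate is $N^{-2/5}$ on both $\mathcal H(2,4)$ and $\mathcal H(4,2)$, while $\rho_N(2,2)\asymp N^{-9/25}$. By Theorem 3.2, no estimator is faster than $N^{-9/25}$ on both classes.

The map $(h_1(x),h_2(x))\mapsto(h_2(-x),h_1(-x))$ interchanges these classes. It preserves the law of the absolute error of each estimator of [11], provided the kernel is even and ties are broken symmetrically. Hence their worst-case error on $\mathcal H(2,4)$ is at least of order $N^{-9/25}$ for every bandwidth, whereas (7) attains $N^{-2/5}$.

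## 4. Proof of theorems

We write $\omega_k=\omega(\kappa_k)$ and $\|X\|_q=(\mathsf E|X|^q)^{1/q}$.

*Proof of Theorem 3.1.* Put $y_k=\operatorname{diag}(\kappa_k^{-2\beta_i})A(\kappa_k)^{-1}c$. The definition of the weights and the bound on the least eigenvalue of $A(\kappa_k)$ give

$$\begin{gathered}\sum_ja_{jk}w_j=c-y_k,\qquad\sum_i\kappa_k^{2\beta_i}y_{ki}^2+\frac1{\kappa_k}\sum_ja_{jk}^2=\omega_k^2,\\|a_{jk}|\le\kappa_k\omega_k\min(1,\lambda^{-1/3}).\end{gathered}\tag{12}$$

We need two lemmas. The first one shows that summing over the scales costs only a constant factor, whatever the matrix $G$ is.

**Lemma 4.1.** *For every $\theta>0$, we have $\sum_{k\ge0}\omega_k^\theta\le C\rho^\theta$, where $C$ depends only on $M$ and $\theta$.*

*Proof.* Let $x_1,\dots,x_M$ be the coordinate vectors, and use the spectral decomposition to write $G=\sum_{i=M+1}^{2M}x_ix_i^\top$. Put $s_i=\beta_i$ for $i\le M$ and $s_i=-1/2$ for $i>M$. Then

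$$a^\top A(\kappa)a=\sum_{i=1}^{2M}(\kappa^{-s_i}x_i^\top a)^2,\qquad\omega(\kappa)=\max\{c^\top a:a^\top A(\kappa)a\le1\}.$$

Hence $\omega\le\tilde\omega\le\sqrt{2M}\,\omega$, where

$$\tilde\omega(\kappa)=\max\{c^\top a:|x_i^\top a|\le\kappa^{s_i}\text{ for all }i\}=\min\Big\{\sum_i|v_i|\kappa^{s_i}:\sum_iv_ix_i=c\Big\}.$$

The last equality is linear programming duality. The minimum is attained at a basic solution, that is, one for which the vectors $x_i$ with $v_i\ne0$ are linearly independent. A basic solution is determined by its support. So there are at most $4^M$ of them, and their set does not depend on $\kappa$.

For each $k$, choose a basic solution $v$ that is optimal at $\kappa_k$, and an index $i$ giving the largest term of the sum. Then

$$\frac{\omega_k}{2M}\le|v_i|\kappa_k^{s_i}\le\sqrt{2M}\,\rho.$$

Group together the indices $k$ with the same pair $(v,i)$. Within a group, the numbers $|v_i|\kappa_k^{s_i}$ are distinct terms of a geometric progression with ratio $2^{-s_i}$, and $|s_i|\ge1/2$. Their $\theta$th powers therefore sum to at most $(\sqrt{2M}\rho)^\theta/(1-2^{-\theta/2})$. There are at most $2M4^M$ groups. □

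**Lemma 4.2.** *Let $Z=\hat u-u$, $q\ge2$, and $0<r\le\ell/2$. Then*

$$\|Z(t^B)\|_q\le C\rho,\qquad\Big\|\sup_{|t-t^B|\le r}|Z(t)-Z(t^B)|\Big\|_q\le Cr^{1/q}\rho^{1-1/(q\beta_*)}.$$

*Proof.* Let $|t-t^B|\le\ell/2$, so that every $\psi_k(t-\cdot)$ is supported in $U$. Since $u(t)=\sum_kc^\top(\psi_k*h)(t)$, we have $Z=\sum_kZ_k$, where

$$Z_k(t)=\sum_ja_{jk}\psi_k(t-\xi_j)-c^\top(\psi_k*h)(t),\qquad\mathsf EZ_k(t)=-y_k^\top(\psi_k*h)(t).$$

For $k\ge1$, both $\psi_k$ and $\psi_k'$ are orthogonal to polynomials of degree less than $\max_i\beta_i$. Taylor's formula gives

$$|(\psi_k*h_i)(t)|+\kappa_k|(\psi_k'*h_i)(t)|\le C\kappa_k^{\beta_i}.$$

For $k=0$ this follows from $h_i\le B$. By (12), the means of $Z_k(t)$ and $\kappa_kZ_k'(t)$ are therefore at most $C\omega_k$ in absolute value. Also by (12), their variances are at most $C\omega_k^2$ and their random summands are bounded by $C\omega_k$.

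Rosenthal's inequality [14] implies, for independent centered variables $X_j$, that

$$\Big\|\sum_jX_j\Big\|_q\le C\Big(\sum_j\mathsf EX_j^2\Big)^{1/2}+C\max_j\|X_j\|_\infty.$$

Consequently $\|Z_k(t)\|_q+\kappa_k\|Z_k'(t)\|_q\le C\omega_k$. The first assertion now follows from Lemma 4.1.

Put $Y_k=Z_k-Z_k(t^B)$. By Hölder's inequality and (5),

$$\mathsf E\sup_{|t-t^B|\le r}|Y_k(t)|^q\le q\int_{t^B-r}^{t^B+r}\mathsf E\big(|Y_k|^{q-1}|Z_k'|\big)\,dt\le\frac{Cr\omega_k^q}{\kappa_k}\le Cr\omega_k^{q-1/\beta_*}.$$

It remains to take $q$th roots and apply Lemma 4.1 with $\theta=1-1/(q\beta_*)$. □

*Continuation of the proof of Theorem 3.1.* For any real numbers $a_j$ and $q\ge2$,

$$\Big\|\sup_t\Big|\sum_ja_j\big(\mathbb 1\{\xi_j\le t\}-\mathsf P\{\xi_j\le t\}\big)\Big|\Big\|_q\le C\Big(\sum_ja_j^2\Big)^{1/2}.\tag{13}$$

Indeed, after symmetrizing and ordering the observations, the supremum becomes the maximum of the partial sums of a Rademacher series. Lévy's and Khintchine's inequalities then give (13).

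We have $\mathsf EL_N=(c-y_0)^\top H$. Thus (12) and (13) imply $\|\sup_t|L_N-c^\top H|\|_q\le C\rho$. By (3) and Markov's inequality, the event $E=\{|\check t-t^B|\le\ell/8\}$ has probability at least $1-C\rho^q$.

On $E$, the interval in (7) contains $[t^B-\ell/8,t^B+\ell/8]$ and lies within distance $\ell/2$ of $t^B$. Therefore $|\hat u(\hat t_N)|\le|\hat u(t^B)|=|Z(t^B)|$, and (A2) gives

$$\gamma|\hat t_N-t^B|\le|u(\hat t_N)|\le2|Z(t^B)|+|Z(\hat t_N)-Z(t^B)|.$$

Let $r\ge\rho$ and apply Lemma 4.2 with radius $\min(r,\ell/2)$. Since $\rho\le1$ and $\beta_*\ge1$,

$$\mathsf P\big(E\cap\{r/2<|\hat t_N-t^B|\le r\}\big)\le C\frac{\rho^q+r\rho^{q-1}}{r^q}\le C(\rho/r)^{q-1}.$$

Summing over $r=2^mx\rho$, $m\ge1$, we obtain

$$\mathsf P\{|\hat t_N-t^B|>x\rho\}\le Cx^{1-q}+C\rho^q,\qquad x\ge1.\tag{14}$$

Use (14) with $q+2$ in place of $q$ and integrate against $q\rho^qx^{q-1}dx$ over $[1,1/\rho]$. This proves the first inequality of the theorem. The second one follows from (3). □

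*Proof of Theorem 3.2.* In this proof, $A$ and $\rho$ correspond to $\beta\wedge\beta'$. Let $\kappa$ attain the maximum in (4), and put $a=A(\kappa)^{-1}c/\rho$. Then

$$c^\top a=\rho,\qquad|a_i|\le\kappa^{\min(\beta_i,\beta_i')}\le\kappa,\qquad\kappa a^\top Ga\le1.\tag{15}$$

Write $a=a'+a''$, where $a_i'=a_i\mathbb 1\{\beta_i\le\beta_i'\}$. Choose an infinitely differentiable function $\varphi$ supported in $[-\ell,\ell]$, equal to $1$ on $[-\ell/2,\ell/2]$, and with $\int\varphi=0$. Set

$$h^+(x)=h^0(x)+\varepsilon a'\varphi(x/\kappa),\qquad h^-(x)=h^0(x)-\varepsilon a''\varphi(x/\kappa).$$

By (15), both perturbations and their first derivatives are bounded by $C\varepsilon$. The same bound holds for their seminorms of orders $\beta_i$ and $\beta_i'$, respectively.

For a sufficiently small fixed $\varepsilon$, therefore, $h^\pm$ are vectors of densities, and the derivatives of $c^\top h^\pm$ exceed $\gamma$ on $[-2\ell,2\ell]$. The zeros of these functions in that interval are

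$$t^+=-\varepsilon c^\top a'/f^0,\qquad t^-=\varepsilon c^\top a''/f^0,$$

because both points lie in $[-\kappa\ell/2,\kappa\ell/2]$. By (R), each probability of error is monotone on either side of the corresponding zero, so (A3) follows from (A2). Thus $h^+\in\mathcal H(\beta)$, $h^-\in\mathcal H(\beta')$, and $t^--t^+=\varepsilon\rho/f^0$.

The Kullback–Leibler divergence between the two laws of the sample is at most

$$\sum_j\int_{-\ell}^{\ell}\frac{(w_j^\top(h^+-h^-))^2}{w_j^\top h^-}\le\frac{\varepsilon^2}b\,\kappa a^\top Ga\int\varphi^2\le C\varepsilon^2.$$

For small $\varepsilon$, Pinsker's inequality bounds their total variation distance by $1/2$. Put $\varepsilon_0=\varepsilon/(2f^0)$. The events $\{|T-t^\pm|<\varepsilon_0\rho\}$ are disjoint. Hence the probabilities of their complements, under $h^+$ and $h^-$ respectively, sum to at least $1/2$. □

*Proof of Corollary 3.1.* We omit the index $N$. We have $\operatorname{tr}G\asymp N$, $G_{11}=Ns$, and $\det G=N^2\Delta$, whence $\lambda\asymp N\Delta$.

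The off-diagonal entry of $A^{-1}$ is nonpositive and $c=(-p_1,p_2)^\top$. Therefore $\omega^2\asymp\operatorname{tr}A^{-1}=\operatorname{tr}A/\det A$. Put $x=\kappa^{-2\beta_1}$, $y=\kappa^{-2\beta_2}$, and $n=\kappa N$. Since $x\le y$ and $\Delta\le s$,

$$\operatorname{tr}A\asymp y+n,\qquad\det A\asymp xy+n(x+sy)+n^2\Delta\asymp(y+n)(x+n\Delta)+sny.$$

It follows that

$$\omega(\kappa)^{-2}\asymp x+n\Delta+s\min(n,y)\asymp\min\big\{\max(x,sn),\ \max(x,sy,n\Delta)\big\}.$$

In particular, $\omega(1)^{-2}\asymp1+N\Delta$. Together with (5), this gives the criterion for $\rho\to0$.

Let $N\Delta\ge1$. The decreasing functions $x$ and $sy$ of $\kappa$ meet the increasing function $n\Delta$ in $(0,1]$, at the heights $(N\Delta)^{2e_1}$ and $s^{1-2e_2}(N\Delta)^{2e_2}$. The minimum of $\max(x,sy,n\Delta)$ is the larger of these heights. Similarly, the minimum of $\max(x,sn)$ is $(Ns)^{2e_1}$. This proves (8). □

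*Proof of Theorem 3.3.* The sequences $\mu_N$ and $\sigma_N$ are bounded by Lemma 4.2, and $\rho\to0$ by (5). With probability tending to one, the event $E$ occurs and the values $\hat u(t^B\pm\ell/8)$ have opposite signs. In that case $\hat u(\hat t_N)=0$.

By (14), $\hat t_N-t^B=O_P(\rho)$. Since $\beta_*>1$, Lemma 4.2 with $r=x\rho$, for arbitrarily large fixed $x$, gives $Z(\hat t_N)-Z(t^B)=o_P(\rho)$. Also $u(t)=f\cdot(t-t^B)+O(|t-t^B|^{1+\nu})$ on $U$. Thus

$$\hat t_N-t^B=-\hat u(t^B)/f+o_P(\rho).$$

The variable $\hat u(t^B)/\rho$ is a sum of $N$ independent terms. By (12) and Lemma 4.1, each of them is bounded by $C\lambda^{-1/3}\to0$. Along any subsequence on which $(\mu_N,\sigma_N)$ converges, the assertion follows from Lindeberg's theorem, or from Chebyshev's inequality if $\sigma_N\to0$. Hence it holds for the whole sequence. □

*Proof of Theorem 3.4.* We assume that $N$ is large, and put $\eta=1/\log\lambda$ and $J=[-\eta,\eta]$. Let $\mathcal C$ be the set of functions $\delta\colon J\to\mathbb R^M$ with $[\delta_i]_{\beta_i,J}\le\Lambda_i$ for all $i$. Define

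$$\langle\delta,\tilde\delta\rangle_I=\int_J\delta^\top I\tilde\delta,\qquad|\delta|_I^2=\langle\delta,\delta\rangle_I,\qquad\Omega_J(I)=\sup\{c^\top\delta(0):\delta\in\mathcal C,\ |\delta|_I\le z\}.$$

Call a symmetric matrix $I$ *admissible* if $G/(2B)\le I\le G/b$. Every $I_N(h)$ is admissible. Dividing $\delta$ by $\sqrt s$ in (9), we see that

$$I'\le sI,\quad s\ge1\quad\Longrightarrow\quad\Omega(I')\ge s^{-1/2}\Omega(I).\tag{16}$$

We shall use the following compactness property. On a fixed compact interval, a family with bounded seminorms $[\cdot]_s$ and bounded $L_2$ norms is relatively compact in $C^m$, where $m=\lceil s\rceil-1$. Indeed, the Taylor remainders are bounded in $C^m$. So the Taylor polynomials are bounded in $L_2$, hence in $C^m$, and the Arzelà–Ascoli theorem applies.

Fix an infinitely differentiable function $\chi$ supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi(0)=1$. Put $\delta^\chi(x)=\chi(x/\eta)\delta(x)$ on $J$ and $\delta^\chi=0$ elsewhere.

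**Lemma 4.3.** *Uniformly over admissible $I$ and over $\delta\in\mathcal C$ with $|\delta|_I\le z$,*

$$\sup|\delta|+\sup|(\delta^\chi)'|\to0,\qquad[\delta_i^\chi]_{\beta_i,\mathbb R}\le\Lambda_i+o(1).\tag{17}$$

*Moreover, $\Omega(I)\le\Omega_J(I)\le(1+o(1))\Omega(I)$ and $\Omega(I)\asymp\rho$, uniformly over admissible $I$.*

*Proof.* Fix $i$, let $m=\lceil\beta_i\rceil-1\ge1$, and put $v(x)=\eta^{-\beta_i}\delta_i(\eta x)$ on $[-1,1]$. Its seminorm of order $\beta_i$ is at most $\Lambda_i$, and

$$\int_{-1}^1v^2\le C\eta^{-2\beta_i-1}/\lambda\to0.$$

By compactness, $v\to0$ in $C^m$, uniformly in $I$ and $\delta$.

Leibniz's formula shows that $(\chi v)^{(m)}-\chi v^{(m)}\to0$ in $C^1$. The Hölder constant of order $\beta_i-m$ of $\chi v^{(m)}$ is at most $\Lambda_i+C\sup|v^{(m)}|$. Hence the seminorm of $\chi v$ is at most $\Lambda_i+o(1)$, and extension by zero does not increase it. Returning to the original scale gives (17).

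Restriction to $J$ gives $\Omega\le\Omega_J$. Conversely, $\delta^\chi(0)=\delta(0)$ and $|\delta^\chi|_I\le|\delta|_I$. By (17), $\delta^\chi$ satisfies the constraints in (9) after division by a factor $1+o(1)$. So $\Omega_J\le(1+o(1))\Omega$.

Take $a$, $\kappa$, and $\varphi$ from the proof of Theorem 3.2 with $\beta'=\beta$. By (15), the function $\varepsilon a\varphi(x/\kappa)$ satisfies the constraints in (9) for a small fixed $\varepsilon$. Thus $\Omega(I)\ge\varepsilon\rho$.

Finally, let $\delta$ satisfy these constraints, and put $v_k=(\psi_k*\delta)(0)$. The Cauchy–Schwarz inequality gives $\kappa_kv_k^\top Gv_k\le C$. Also $|v_{ki}|\le C\kappa_k^{\beta_i}$, by Taylor's formula for $k\ge1$, and by the preceding bound and $\lambda\ge1$ for $k=0$. Hence $v_k^\top A(\kappa_k)v_k\le C$, and Lemma 4.1 yields

$$c^\top\delta(0)=\sum_kc^\top v_k\le C\sum_k\omega_k\le C\rho.\qquad\square$$

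**Lemma 4.4.** *For every positive definite $I$, there are $\delta^*\in\mathcal C$ and $\zeta>0$ such that $|\delta^*|_I=z$, $c^\top\delta^*(0)=\Omega_J(I)$, and*

$$\Big|c^\top\delta(0)-\frac\zeta z\langle\delta^*,\delta\rangle_I\Big|\le\Omega_J(I)-\zeta z\quad\text{for all }\delta\in\mathcal C.\tag{18}$$

*Proof.* Let $V(s)=\sup\{c^\top\delta(0):\delta\in\mathcal C,\ |\delta|_I\le s\}$. By compactness, the supremum is finite and attained. The function $V$ is concave because $\mathcal C$ is convex.

Adding a small positive multiple of the constant vector $c$ to $\delta$ preserves the seminorms and increases $c^\top\delta(0)$. So $V$ is strictly increasing, and a maximizer $\delta^*$ for $s=z$ has $|\delta^*|_I=z$.

Let $\zeta>0$ be a supergradient of $V$ at $z$. Then $\delta^*$ maximizes $c^\top\delta(0)-\zeta|\delta|_I$ over $\mathcal C$. Differentiating along the segment from $\delta^*$ to $\delta$, we get

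$$c^\top(\delta-\delta^*)(0)\le\frac\zeta z\langle\delta^*,\delta-\delta^*\rangle_I.$$

This is (18) without the absolute value. It remains to use $\mathcal C=-\mathcal C$. □

*Continuation of the proof of Theorem 3.4.* Since $\gamma\le f\le C$, Lemma 4.3 gives $\varepsilon_N(h)\asymp\rho$.

(i) All stochastic orders in this part are uniform over $\mathcal H(\beta)$. We compute preliminary estimators from a small part of the sample and make one Newton step with the rest.

The polytope

$$\Big\{x\in[0,1]^N:\sum_jx_jw_jw_j^\top=\eta G\Big\}$$

is nonempty, and a vertex $x$ of it has at most $M^2$ coordinates in $(0,1)$. Put $S=\{j:x_j=1\}$ and $G_S=\sum_{j\in S}w_jw_j^\top$. The matrix $\eta G-G_S$ is nonnegative definite with norm at most $M^2$, and $\eta\lambda\to\infty$. Hence

$$\eta G/2\le G_S\le\eta G.\tag{19}$$

Let $\tilde t$ be estimator (7) computed from the observations in $S$. By (4), (14), and (19),

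$$\tilde t-t^B=O_P(\eta^{-1/2}\rho).\tag{20}$$

The estimator $\tilde H(t)=G_S^{-1}\sum_{j\in S}w_j\mathbb 1\{\xi_j\le t\}$ of $H(t)$ is unbiased, and (13) gives $\sup|\tilde H-H|=O_P((\eta\lambda)^{-1/2})$.

Put $s=\lambda^{-1/8}$. Let $\tilde v$ be obtained from $(\tilde H(\tilde t+s)-\tilde H(\tilde t))/s$ by moving each coordinate to a nearest point of a fixed finite $s$-net in $[b,B]$. Let

$$\tilde f=\max\Big\{\gamma,\ s^{-2}c^\top\big(\tilde H(\tilde t+s)-2\tilde H(\tilde t)+\tilde H(\tilde t-s)\big)\Big\}.$$

By (5) and (20), $\tilde t-t^B=o_P(s)$. Also $(\eta\lambda)^{-1/2}s^{-2}=o(s)$. Since $h'$ is Hölder of order $\nu$ on $U$,

$$\tilde v-h(t^B)=o_P(1),\qquad\tilde f-f=O_P(s^\nu).\tag{21}$$

The matrix

$$\tilde I=\sum_{j\notin S}\frac{w_jw_j^\top}{w_j^\top\tilde v}$$

is admissible. By (19) and (21), it lies between $(1-o_P(1))I_N(h)$ and $(1+o_P(1))I_N(h)$. Hence (16) and Lemma 4.3 imply

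$$\Omega_J(\tilde I)/\tilde f=(1+o_P(1))\,\varepsilon_N(h).\tag{22}$$

Take $\delta^*$ and $\zeta$ from Lemma 4.4 for $\tilde I$. This choice is measurable, since $\tilde I$ has finitely many possible values. Define

$$X_j=\frac{w_j^\top\delta^*(\xi_j-\tilde t)}{w_j^\top\tilde v}\,\mathbb 1\{\xi_j-\tilde t\in J\},\qquad u^*=\frac\zeta z\sum_{j\notin S}X_j,\qquad t_N^*=\tilde t-\frac{u^*}{\tilde f}.$$

Let $\tilde{\mathsf P}$ and $\tilde{\mathsf E}$ denote probability and expectation given the observations in $S$. With probability tending to one, $\tilde t+J\subset U$ and $\sup_{x\in J}|h(\tilde t+x)-\tilde v|$ is bounded by a nonrandom sequence tending to zero. We work on this event.

We have $h(\tilde t+\cdot)\in\mathcal C$ and $\tilde{\mathsf E}u^*=(\zeta/z)\langle\delta^*,h(\tilde t+\cdot)\rangle_{\tilde I}$. So (18) gives

$$|\tilde{\mathsf E}u^*-u(\tilde t)|\le\Omega_J(\tilde I)-\zeta z.\tag{23}$$

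Furthermore,

$$\sum_{j\notin S}\tilde{\mathsf E}X_j^2=(1+o(1))z^2,\qquad(\tilde{\mathsf E}X_j)^2\le2B\eta\,\tilde{\mathsf E}X_j^2,$$

and $|X_j|\le\sup|\delta^*|/b=o(1)$ by (17). By the Berry–Esseen inequality, the conditional distribution function of $(u^*-\tilde{\mathsf E}u^*)/\zeta$ converges uniformly to $\Phi$. Together with (23), this yields

$$\tilde{\mathsf P}\big\{\pm(u^*-u(\tilde t))>\Omega_J(\tilde I)\big\}\le\alpha+o(1).\tag{24}$$

By (20) and (21),

$$\tilde t-t^B-u(\tilde t)/\tilde f=O_P(\eta^{-1/2}\rho s^\nu)=o_P(\rho).$$

Therefore $t_N^*-t^B=-(u^*-u(\tilde t))/\tilde f+o_P(\varepsilon_N(h))$. Statement (i) follows from (22) and (24).

(ii) Fix $\theta<\theta'<1$, let $I=I_N(h^0)$, and take $\delta^*$ from Lemma 4.4. Let $\varphi_1$ be an infinitely differentiable probability density supported in $[\ell/2,\ell]$. Put

$$v=\int(\delta^*)^\chi,\qquad\bar\delta=\theta'\big((\delta^*)^\chi-v\varphi_1\big),\qquad h^\pm=h^0\pm\bar\delta.$$

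Then $\int\bar\delta=0$. The Cauchy–Schwarz inequality gives $v^\top Iv\le2\eta z^2$, and in particular $v\to0$. By (17), $\bar\delta\to0$ in $C^1$, and $[\bar\delta_i]_{\beta_i,\mathbb R}\le\Lambda_i$ for large $N$. As in the proof of Theorem 3.2, it follows that $h^\pm\in\mathcal H(\beta)$.

The functions $c^\top h^\pm$ equal $\pm\theta'\Omega_J(I)$ at zero, and their derivatives are $f^0+o(1)$ uniformly on $[-2\ell,2\ell]$. Let $t^\pm$ be the thresholds for $h^\pm$. By Lemma 4.3 and (16),

$$t^\pm=\mp(\theta'+o(1))\,\varepsilon_N(h^0),\qquad\varepsilon_N(h^\pm)=(1+o(1))\,\varepsilon_N(h^0).$$

Thus, for large $N$ and every estimator $T$,

$$2R_N(T,\theta)\ge\mathsf P_{h^+}\{T\ge0\}+\mathsf P_{h^-}\{T<0\}\ge\mathsf E_{h^0}\min_\pm\prod_j(1\pm Y_j),\tag{25}$$

where $Y_j=w_j^\top\bar\delta(\xi_j)/w_j^\top h^0(\xi_j)$.

Under $h^0$, the variables $Y_j$ are independent, centered, and bounded by a sequence tending to zero. Also

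$$\sum_j\mathsf EY_j^2\le(1+o(1))(\theta'z)^2+Cv^\top Iv=(\theta'z)^2+o(1).$$

Consider any subsequence on which this sum converges, say to $\sigma^2$ with $0\le\sigma\le\theta'z$. Along it, $\sum_jY_j$ converges in law to $\sigma\varsigma$, and $\sum_jY_j^2\to\sigma^2$ in probability. Hence

$$\sum_j\log(1\pm Y_j)=\pm\sum_jY_j-\sigma^2/2+o_P(1).$$

By Fatou's lemma for weak convergence, the lower limit of the right-hand side of (25) is at least

$$\mathsf E\exp(-\sigma|\varsigma|-\sigma^2/2)=2\Phi(-\sigma)\ge2\Phi(-\theta'z).$$

Letting $\theta'\downarrow\theta$ proves (ii). □

*Proof of Corollary 3.2.* Write $I=I_N(h)$ and $a_j=c^\top G^{-1}w_j$. Since $c=\sum_ja_jw_j$, the Cauchy–Schwarz inequality gives

$$c^\top I^{-1}c=\sum_ja_jw_j^\top I^{-1}c\le\frac{r_N}{\sqrt N}\,(c^\top I^{-1}c)^{1/2}.$$

Thus $r_N^*\le r_N$.

We claim that there is $C_0>1$ such that $\int v^2\ge C_0\int(1-x^2)_+^2dx$ whenever $v(0)=1$ and $[v]_{2,\mathbb R}\le2$. Passing to the even part, we may suppose that $v'(0)=0$, and then $|v(x)|\ge(1-x^2)_+$. If the claim failed, compactness and Fatou's lemma would give a continuously differentiable function $v$ with $|v(x)|=(1-x^2)_+$. This is impossible at $x=1$.

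Let $\delta$ satisfy the constraints in (9), and put $v=c^\top\delta$. We may suppose that $a=v(0)>0$. Let $\Pi_a(x)=(a-\Lambda x^2/2)_+$. Since $[v]_{2,\mathbb R}\le\Lambda$, rescaling the claim gives

$$C_0\int\Pi_a^2\le\int v^2\le c^\top I^{-1}c\int\delta^\top I\delta\le\frac{(zr_N^*)^2}N.$$

Define $a^\circ$ by $\int\Pi_{a^\circ}^2=(zr_N)^2/N$. The integral $\int\Pi_a^2$ is proportional to $a^{5/2}$, so $a\le C_0^{-2/5}(r_N^*/r_N)^{4/5}a^\circ$. Finally,

$$a^\circ\le\int K_0(x)\Big(\Pi_{a^\circ}(\kappa x)+\frac{\Lambda\kappa^2x^2}2\Big)dx\le\frac{zdr_N}{\sqrt{N\kappa}}+\frac{\Lambda\kappa^2D^2}2=fQ_N.$$

The corollary follows with $\theta_0=C_0^{-2/5}$. □

*Proof of Theorem 3.5.* The necessity of (11) is immediate from Theorem 3.2.

For the converse, enumerate $\mathcal B=\{\beta^1,\dots,\beta^n\}$, for each $N$, so that the numbers $\tau_k=\tau_N(\beta^k)$ are nondecreasing. Let $T_{kl}=T_{lk}$ be estimator (7) constructed for $\beta^k\wedge\beta^l$. Let $\hat k$ be the least $k$ such that

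$$|T_{kk}-T_{kl}|\le2x_N\tau_l\quad\text{for all }l\ge k.$$

The value $k=n$ always qualifies. We use the estimator $T_{\hat k\hat k}$.

Let $h\in\mathcal H(\beta^m)$. After the constants $\Lambda_i$ are enlarged, $h$ belongs to every class $\mathcal H(\beta^k\wedge\beta^m)$, and estimator (7) does not depend on these constants. By (11) and (14), with probability tending to one uniformly in $h$,

$$|T_{km}-t^B|\le x_N\max(\tau_k,\tau_m)\quad\text{for all }k.$$

On this event $m$ qualifies, so $\hat k\le m$. Hence

$$|T_{\hat k\hat k}-t^B|\le|T_{\hat k\hat k}-T_{\hat km}|+|T_{\hat km}-t^B|\le3x_N\tau_m.$$

The theorem is proved. □

## 5. Concluding remarks

The rate (4) can be computed from the concentrations and the smoothness indices before any observation is made, so it can be used to compare sampling plans. The proof of Theorem 3.4 also gives confidence intervals: for every $\theta>1$, the interval $t_N^*\pm\theta\,\Omega_J(\tilde I)/\tilde f$ has asymptotic coverage at least $1-2\alpha$, uniformly over $\mathcal H(\beta)$.

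The exact constant is obtained for one-sided deviations, for $\beta_*>1$, and with the parameters of the class known. For the mean square error, and for $\beta_*=1$, we have determined the rate but not the constant. Theorem 3.5 concerns finite families of classes. The exact price of adaptation over a continuum of smoothness vectors is not addressed here.
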